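\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf E}
\renewcommand{\P}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}

\title{Would earlier treatment have helped?\\ Sharp bounds, identification and optimal estimation under competing risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longitudinal modified treatment policies can delay a treatment but cannot advance it, because the actual starting time depends on covariates that earlier treatment would have changed. We determine what can be learned about the outcome had treatment started $\delta$ time units earlier than it did, allowing for time-varying confounding and competing events. We give sharp bounds on the mean of every bounded function of the observed data and this outcome. We then study short leads in continuous time, assuming that a patient's outcome changes a finite expected number of times as the starting time varies. The effect per unit of lead is identified if and only if the right-continuous hazard of treatment is a predictable process. When the jumps of the hazard are summable, we find its exact identified interval. For diffusive hazards, a bound on the expected number of changes shrinks the identified set from order $\delta^{1/2}$ to order $\delta^{3/2}\sqrt{\log(1/\delta)}$, and the minimax rate for the effect per unit of time is $n^{-1/4}$. We construct an estimator attaining this rate, and an efficient estimator of the bounds in discrete time. Both accommodate data-adaptive regression.
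\end{abstract}

\section{Introduction}

Many questions about a treatment concern when it was given. Consider hospitalized patients who were intubated after their breathing worsened. One may ask how many would have avoided acute kidney injury (AKI) had they been intubated a day later, with death as a competing event. One may equally ask how many would have survived had they been intubated a day earlier. Questions of the second kind arise whenever a diagnosis, an operation or a law is suspected of having come too late.

Modified treatment policies define interventions relative to the treatment that would naturally be received (Robins et al., 2004; D\'iaz and van der Laan, 2012; Haneuse and Rotnitzky, 2013; Richardson and Robins, 2013; Young et al., 2014). D\'iaz et al.\ (2023) gave efficient estimators for their longitudinal version (LMTP). D\'iaz, Hoffman and Hejazi (2024) allowed for competing risks and studied the postponement of intubation, and D\'iaz et al.\ (2026) treated policies that remember past natural values, which include exact delays. Other approaches to timing rescale the hazard of treatment (Ying et al., 2025; Zhao et al., 2026) or start treatment within a fixed window (Martinussen et al., 2026).

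All of these interventions use only information available when they act. Two questions raised by D\'iaz, Hoffman and Hejazi (2024) require more. Their introduction asks about implementing a law one year before its actual date. Their application ends by asking whether some patients are harmed by intubation without any gain in survival. To answer the first question we must know which units would have been treated $\delta$ time units from now, and also how those units would fare if treated now. When treatment responds to time-varying covariates, these facts belong to different counterfactual worlds. The second question also involves two worlds.

Graphical results show that counterfactuals indexed by the factual values of several treatments need not be identified (Shpitser and Pearl, 2009; Sani et al., 2020). They do not say how much can still be learned. Bounds based on couplings are available for two potential outcomes of a point treatment (Heckman et al., 1997; Ji et al., 2023) and for mediation with an intermediate confounder (Miles et al., 2017), and Shahn (2026) bounds the value of oracle time-varying strategies. We know of no sharp bounds, identification criterion or estimation theory for advancing the actual time of treatment under time-varying confounding.

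This paper provides all three. Theorem~\ref{th:bounds} gives sharp bounds for any lead or delay, in discrete or continuous time, and covers both questions above. Theorem~\ref{th:slope}, our main result, concerns short leads. It shows that the only obstacle to identifying the effect per unit of lead is a jump in the hazard of treatment whose time or size cannot be foreseen, and it computes exactly how much uncertainty such jumps create. Theorem~\ref{th:width} finds the rate at which the bounds close when the hazard follows a diffusion. Theorems~\ref{th:eff} and~\ref{th:minimax} give optimal estimators.

The identification arguments draw on optimal transport and on the general theory of stochastic processes. The estimators use von Mises expansions and cross-fitting (Zheng and van der Laan, 2011; Chernozhukov et al., 2018). The idea of estimating a bound through its dual, so that some errors only make it more conservative, is taken from Ji et al.\ (2023) and Dorn et al.\ (2025).

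\section{Defining the effect of earlier treatment under competing risks}

Treatment can be started once, at a time in $\T$. Either $\T=\{1,\dots,\tau\}$ and $\nu$ is counting measure, or $\T=[0,\tau)$ and $\nu$ is Lebesgue measure. A participant is described by an exogenous variable $U$, which may include unmeasured prognostic factors. The counterfactual variables below are jointly measurable functions of $(t,U)$, and all spaces are standard Borel.

Let $H_t$ be the history that would be recorded by time $t$ if treatment had been withheld until then, and let $H=H_\infty$ be the complete untreated record. Earlier histories are functions of later ones. Let $R_t$, a function of $H_t$, indicate that neither the event of interest nor the competing event has occurred. Let $Y(t)$ be the outcome at the end of the study had treatment been started at $t$ and then managed as usual. It takes values in a finite set $\mathcal Y$, such as \{event-free, AKI, death without AKI\}. The untreated outcome $Y(\infty)$ is part of $H$. When $R_t=0$, we have $Y(t)=Y(\infty)$, and this value is determined by $H_t$.

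The actual starting time is $T\in\T\cup\{\infty\}$. We observe $n$ independent copies of $X=(T,H_T,Y)$, where $Y=Y(T)$. For real $\delta$, an integer in discrete time, put
\[
d_\delta(t)=\begin{cases}t+\delta&\text{if }t\in\T\text{ and }t+\delta\in\T,\\ t&\text{otherwise,}\end{cases}
\qquad Y^\delta=Y\{d_\delta(T)\}.
\]
From now on $\delta>0$, so that $Y^{-\delta}$ is the outcome under a \emph{lead} and $Y^{+\delta}$ is the outcome under a \emph{delay}. Our parameters are $\theta_c=\E\,c(X,Y^{\pm\delta})$ for bounded measurable functions $c$.

\begin{example}[Cumulative incidence under earlier treatment]
The parameter $\P(Y^{-\delta}=\text{AKI})$ is the incidence of AKI had intubation been advanced by $\delta$. It includes effects that operate through the competing event.
\end{example}

\begin{example}[Preventable deaths]
The parameter $\P(Y=\text{death},\,Y^{-\delta}=\text{event-free})$ is the proportion of patients who died and would have remained event-free with earlier treatment.
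\end{example}

\begin{example}[Harm without survival benefit]\label{ex:harm}
The parameter $\P(Y=\text{AKI},\,Y^{+\delta}=\text{event-free})$ is the proportion who developed AKI and would have survived without it had intubation been postponed. Multiplying $c$ by an indicator restricts any of these examples to a subgroup defined by $X$.
\end{example}

\begin{remark}
A lead is a retrospective quantity, like the effect of treatment on the treated. It describes what would have been achieved by acting on a perfect warning of each treatment decision. It cannot in general be implemented from the recorded history, and it is not an LMTP.
\end{remark}

\subsection{Sharp bounds for a given lead or delay}

\begin{assumption}[Sequential randomization]\label{a:sr}
Given $U$, the hazard of $T$ at time $t$ is a function $\lambda_t$ of $H_t$ alone.
\end{assumption}

Write $S_t=\P(T\ge t\mid H)$, and let $f_t=S_t\lambda_t$ be the conditional density of $T$.

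\begin{assumption}[Positivity]\label{a:pos}
For some $\eps\in(0,1/2)$, we have $\eps R_t\le\lambda_t\le R_t/\eps$ and $S_\infty\ge\eps$.
\end{assumption}

Assumption~\ref{a:sr} holds in a sequentially randomized trial. It also holds in a structural equation model whose treatment errors are independent of each other and of the remaining errors. It places no restriction on the dependence between covariates and outcomes. A \emph{causal model} is a specification of $U$, $H$, $Y(\cdot)$ and $T$ that satisfies both assumptions. It is \emph{compatible} if it yields the true law of $X$. The \emph{identified set} of a parameter is its range over compatible models. The law of $H$, the hazard, and
\[
q_t(y)=\P\{Y(t)=y\mid H_t\}
\]
are identified (Lemma~\ref{l:comp} in the appendix).

Let $\T_\delta=\{s\in\T:s+\delta\in\T\}$. For $s\in\T_\delta$, define a random vector indexed by $y\in\mathcal Y$:
\[
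\Gamma_s(y)=\begin{cases}
f_{s+\delta}\;c\big((s+\delta,H_{s+\delta},Y(s+\delta)),\,y\big)&\text{for a lead},\\
f_s\;c\big((s,H_s,y),\,Y(s+\delta)\big)&\text{for a delay}.
\end{cases}
\]
It is a function of $(H_{s+\delta},Y(s+\delta))$, so its law given $H_s$ is identified. For a bounded random vector $\Gamma$ and a $\mathcal G$-measurable probability vector $q$, let
\[
\Phi(\Gamma,q\mid\mathcal G)=\inf_{b\in\mathbb R^{\mathcal Y}}\Big(\sum_y b(y)q(y)+\E\big[\max_y\{\Gamma(y)-b(y)\}\mid\mathcal G\big]\Big).
\]

\begin{theorem}[Sharp bounds]\label{th:bounds}
Under Assumptions~\ref{a:sr} and~\ref{a:pos}, the identified set of $\theta_c$ is $[-\bar\theta_{-c},\bar\theta_c]$, where
\[
\bar\theta_c=\E\big[c(X,Y)\one\{d_{\pm\delta}(T)=T\}\big]+\int_{\T_\delta}\E\,\Phi(\Gamma_s,q_s\mid H_s)\,\nu(\dd s).
\]
\end{theorem}

Each counterfactual outcome can enter two terms of $\theta_c$, and all terms share the untreated record. The theorem shows that one causal model nevertheless maximizes every term at once. In Example~\ref{ex:harm}, put $p_s=\E\{q_{s+\delta}(\text{event-free})\mid H_s\}$. The sharp bounds are then
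\[
\int_{\T_\delta}\E\big[f_s\{q_s(\text{AKI})+p_s-1\}_+\big]\nu(\dd s)
\quad\text{and}\quad
\int_{\T_\delta}\E\big[f_s\min\{q_s(\text{AKI}),p_s\}\big]\nu(\dd s).
\]

In the rest of the paper the outcome is binary, for example the indicator of one type of event, and we write $q_t=q_t(1)$. For a scalar $V$ with conditional quantile function $F^{-1}$, we write $\Phi(V,q\mid\mathcal G)$ for $\Phi((0,V),(1-q,q)\mid\mathcal G)$. By the Neyman--Pearson lemma,
\begin{equation}\label{eq:np}
\begin{split}
\Phi(V,q\mid\mathcal G)&=\inf_{b\in\mathbb R}\big[bq+\E\{(V-b)_+\mid\mathcal G\}\big]=\int_{1-q}^1F^{-1}(u)\,\dd u\\
&=\max\big\{\E(V\zeta\mid\mathcal G):0\le\zeta\le1,\ \E(\zeta\mid\mathcal G)=q\big\},
\end{split}
\end{equation}
and a maximizer can be chosen measurable with respect to $V$ and $\mathcal G$.

\begin{condition}[Uncertain outcomes]\label{c:nd}
$\eps\le q_t\le1-\eps$ whenever $R_t=1$.
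\end{condition}

\begin{corollary}[Mean outcome under a lead]\label{cor:mean}
Let $F_s^{-1}$ be the quantile function of $f_{s+\delta}$ given $H_s$. The identified set of $\E Y^{-\delta}$ is
\[
\E[Y\one\{d_{-\delta}(T)=T\}]+\left[\int_{\T_\delta}\E\!\int_0^{q_s}\!F_s^{-1}(u)\,\dd u\,\nu(\dd s),\ \int_{\T_\delta}\E\!\int_{1-q_s}^1\!F_s^{-1}(u)\,\dd u\,\nu(\dd s)\right].
\]
Under Condition~\ref{c:nd}, its length lies between $\eps\,\omega(\delta)$ and $\omega(\delta)$, where
\[
\omega(\delta)=\int_{\T_\delta}\E\big|f_{s+\delta}-\E(f_{s+\delta}\mid H_s)\big|\,\nu(\dd s).
\]
\end{corollary}

The mean outcome under a lead is therefore identified exactly when the treatment density can be forecast without error $\delta$ time units ahead. The mean outcome under a delay is always identified, because $\Gamma_s(y)$ then does not depend on $y$.

\subsection{Identification of the effect of a short lead}\label{sec:short}

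Effects of timing are often reported per hour or per day. To study such slopes, let $\T=[0,\tau)$. We assume that the completed $\sigma$-fields $\F_t=\sigma(H_t)$ form a right-continuous filtration, that $R_t=\one\{t<D\}$ for a stopping time $D\le\tau$, and that $\lambda$ is right-continuous with left limits (c\`adl\`ag). Jumps are denoted by $\Delta$, and sums over jumps run over $(0,\tau)$.

Fix a continuously differentiable $w:[0,\tau]\to[0,1]$ and set $w(\infty)=0$. Here $w(t)$ is the fraction of those treated at $t$ whose treatment is moved, and $w\equiv1$ is allowed. Put $g_t=w(t)f_t$ and
\[
\theta(\pm\delta)=\E\{w(T)(Y^{\pm\delta}-Y)\},\qquad \beta_\pm=\lim_{\delta\downarrow0}\frac{\theta(\pm\delta)}{\pm\delta}.
\]
We call $\beta_+$ the \emph{delay slope} and $\beta_-$ the \emph{lead slope}. The models allowed so far can make a patient's outcome oscillate arbitrarily fast with the starting time. The next assumption rules this out.

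\begin{assumption}[Finitely many switches]\label{a:sw}
The path $t\mapsto Y(t)$ is right-continuous, and its number of jumps $N$ satisfies $\E N<\infty$.
\end{assumption}

For instance, $N\le1$ if each patient has a deadline after which treatment fails, and $N\le2$ if each has a window in which it succeeds. Under Assumption~\ref{a:sw}, the process $q_t$ has a c\`adl\`ag version $Q_t$, which is identified.

We need two standard notions (Jacod and Shiryaev, 2003, \S\S I.1--I.2). A stopping time is \emph{predictable} if it is the limit of an increasing sequence of strictly earlier stopping times. It is \emph{totally inaccessible} if it has probability zero of being finite and equal to any given predictable time. A scheduled ward round is of the first kind, and an arrest that occurs with an intensity is of the second.

The jumps of $g$ are covered by countably many totally inaccessible times $\sigma_j$ and predictable times $\rho_k$ with disjoint graphs. We take their values in $(0,\tau)\cup\{\infty\}$, with $\Delta g_{\sigma_j}\ne0$ when $\sigma_j$ is finite. Terms evaluated at an infinite time are zero. The process $g$ is \emph{predictable} exactly when every $\sigma_j$ is almost surely infinite and every $\Delta g_{\rho_k}$ is $\F_{\rho_k-}$-measurable. That is, the time and size of each jump are known just before it occurs.

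\begin{theorem}[Identification of the lead slope]\label{th:slope}
Suppose that Assumptions~\ref{a:sr}--\ref{a:sw} and Condition~\ref{c:nd} hold, and take identified sets over compatible models that satisfy Assumption~\ref{a:sw}.
\begin{enumerate}[label=(\roman*)]
\item Both slopes exist, $\beta_+$ is identified, and
\[
\beta_-=\beta_++\E\sum_t\Delta g_t\,\Delta Y(t).
\]
\item The lead slope $\beta_-$ is identified if and only if $g$ is predictable. For $w\equiv1$, this holds if and only if $\lambda$ is predictable.
\item If $\E\sum_t|\Delta g_t|<\infty$, the identified set of $\beta_-$ is an interval with endpoints $\beta_0-\Lambda(g)$ and $\beta_0+\Lambda(-g)$, where
\begin{align*}
\beta_0&=\beta_++\E\sum_tQ_t\,\Delta g_t,\\
\Lambda(g)&=\sum_j\E(\Delta g_{\sigma_j})_++\sum_k\E\,\Phi(\Delta g_{\rho_k},Q_{\rho_k-}\mid\F_{\rho_k-}).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
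Every hazard of this kind has a predictable version, namely $\lambda_{t-}$. The criterion concerns the right-continuous version. The delay slope weights each switch in the outcome by the treatment density just before it, whereas the lead slope uses the density just after it.
\end{remark}

The theorem separates four situations. If the hazard is continuous, a short lead has the opposite effect of a short delay, to first order, whatever the strength of time-varying confounding. If the hazard has jumps of known time and size, the two slopes can differ, but both are identified. A scheduled test whose unknown result changes the hazard contributes a term of the form~\eqref{eq:np}. Finally, jumps at unforeseeable times contribute
\begin{equation}\label{eq:surprise}
\E\sum_j|\Delta g_{\sigma_j}|=\E\sum_jw(\sigma_j)\,|\Delta\lambda_{\sigma_j}|\,\one\{\sigma_j\le T\}
\end{equation}
to the length of the interval. This quantity does not involve $Q$. Outcome data carry no information about what treatment would have achieved immediately before an unforeseeable crisis.

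\begin{remark}[Events before treatment]
The hazard of treatment falls to zero when the event of interest or the competing event occurs. If these events occur with an intensity, they contribute $\E(g_{D-}\one\{D<\tau\})$ to~\eqref{eq:surprise}. Thus the lead slope is typically not identified in a survival study, even one without time-varying covariates. By part (i), it is identified and equals $\beta_+$ under the further assumption that no switch coincides with a jump of the hazard. At time $D$, this says that treatment at the last instant does not change the outcome.
\end{remark}

We next ask how short the lead must be when the hazard depends on continuously monitored vital signs.

\begin{condition}[Diffusive hazard]\label{c:diff}
We have $\lambda_t=R_t\ell_t$, where $\eps\le\ell_t\le1/\eps$ and $\dd\ell_t=a_t\dd t+v_t\dd W_t$ for an $(\F_t)$-Brownian motion $W$ and bounded progressive processes $a$ and $v$. The weight $w$ vanishes near $0$ and $\tau$. For some closed interval $J\subset(0,\tau)$ of positive length, the event $\{D>\max J,\ \inf_Jw|v|>0\}$ has positive probability.
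\end{condition}

\begin{theorem}[Length of the identified set]\label{th:width}
Suppose that Assumptions~\ref{a:sr}--\ref{a:sw} and Conditions~\ref{c:nd} and~\ref{c:diff} hold, that $D=\tau$, and that the true model has $\E N<K$. As $\delta\downarrow0$, the identified set of $\theta(-\delta)$ has length of exact order
\begin{enumerate}[label=(\roman*)]
\item $\delta^{1/2}$ over all compatible models;
\item $\delta^{3/2}\sqrt{\log(1/\delta)}$ over compatible models satisfying Assumption~\ref{a:sw} with $\E N\le K$.
\end{enumerate}
In case (ii), $|\theta(-\delta)+\theta(\delta)|=O(\delta^{3/2}\sqrt{\log(1/\delta)})$ uniformly over these models.
\end{theorem}

Since the effect itself is $O(\delta)$, the bounds in (i) are uninformative for short leads, while those in (ii) determine the effect to first order. Reversing the sign of the delay effect is a rate-optimal approximation to the lead effect.

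\section{Efficient and minimax estimation}

\subsection{The bounds in discrete time}

We estimate the upper endpoint $\bar\theta$ in Corollary~\ref{cor:mean}. The lower endpoint is one minus the upper endpoint for $1-Y$. For $s\le\tau-\delta$, let $b_s=b_s(H_s)$ minimize $bq_s+\E\{(f_{s+\delta}-b)_+\mid H_s\}$ over $b\in[0,1]$, with $b_s=0$ when $R_s=0$. Thus $b_s$ is a conditional quantile of $f_{s+\delta}$ at level $1-q_s$.

\begin{condition}[Margin]\label{c:margin}
When $R_s=1$, the minimizer $b_s$ is unique, and $\P(|f_{s+\delta}-b_s|\le u\mid H_s)\le Cu$ for a constant $C$ and all $u>0$.
\end{condition}

Let $I_s=\one\{f_{s+\delta}>b_s\}$. Put $m_{s,s}=q_s$ and $m_{s,k}=\E(I_s\mid H_k)$ for $s<k\le s+\delta$. With $\eta=(\lambda,q,b,m)$, define
\begin{multline*}
\varphi(X;\eta)=Y\one\{d_{-\delta}(T)=T\}+\sum_{s=1}^{\tau-\delta}\one\{T=s+\delta\}I_s\\
+\sum_{s=1}^{\tau-\delta}b_s\left[\frac{\one\{T=s\}}{f_s}(Y-q_s)-\sum_{k=s}^{s+\delta-1}\frac{\one\{T>k\}}{S_{k+1}}(m_{s,k+1}-m_{s,k})\right],
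\end{multline*}
where terms with $R_s=0$ are zero. Split the sample into a fixed number of folds of comparable size. For each fold, carry out Steps 1--3 on the remaining data.
\begin{enumerate}[label=Step \arabic*:,align=left,leftmargin=*]
\item Estimate the hazards $\lambda_t$. Estimate $q_s$ by regressing $Y$ on $H_s$ among those with $T=s$.
\item Estimate $b_s$ by the conditional quantile of $\hat f_{s+\delta}$ at level $1-\hat q_s$, using those with $T\ge s+\delta$ and weights $\hat S_{s+1}/\hat S_{s+\delta}$.
\item Set $\hat m_{s,s+\delta}=\hat I_s=\one\{\hat f_{s+\delta}>\hat b_s\}$ and $\hat m_{s,s}=\hat q_s$. For $k=s+\delta-1,\dots,s+1$, obtain $\hat m_{s,k}$ by regressing $\hat m_{s,k+1}$ on $H_k$ among those with $T>k$.
\item Let $\hat\theta$ be the sample mean of $\varphi(X_i;\hat\eta)$, each term using the fit that excludes its own fold.
\end{enumerate}
Any regression methods may be used, provided that $\hat\lambda$ obeys Assumption~\ref{a:pos}, the other fits lie in $[0,1]$, and $\hat b_s=0$ when $R_s=0$. Let $e$ be the largest uniform error of the hazard estimates. Let $r$ be the largest of the $L_2$ norms of
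\[
R_s(\hat b_s-b_s),\qquad R_s(\hat q_s-q_s),\qquad R_s\{\hat m_{s,k}-\E(\hat m_{s,k+1}\mid H_k)\},\quad s\le k<s+\delta,
\]
computed under the law of $H$ with the fits held fixed.

\begin{theorem}[Robustness and efficiency]\label{th:eff}
Suppose that Assumptions~\ref{a:sr} and~\ref{a:pos} hold.
\begin{enumerate}[label=(\roman*)]
\item We have $\hat\theta\ge\bar\theta-O_\P(e+n^{-1/2})$, whatever the errors in $\hat q$, $\hat b$ and $\hat m$.
\item If Condition~\ref{c:margin} holds and $e+r=o_\P(n^{-1/4})$, then
\[
\sqrt n(\hat\theta-\bar\theta)=\frac1{\sqrt n}\sum_{i=1}^n\{\varphi(X_i;\eta)-\bar\theta\}+o_\P(1),
\]
and $\varphi(X;\eta)-\bar\theta$ is the efficient influence function in the non-parametric model.
\end{enumerate}
\end{theorem}

When (ii) holds at both endpoints, one-sided Wald limits for the two endpoints give a confidence interval for the identified set.

\subsection{The slope in continuous time}

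We now estimate $\beta_+$, which equals $\beta_-$ when no switch coincides with a jump of the hazard. The usual estimator of an average derivative integrates by parts and differentiates the treatment density. A diffusive hazard has no derivative in time, even if it is a known smooth function of the covariates. We therefore track it by a differentiable process.

Let $\hat\ell_t$ and $\hat q_t$ be functions of $H_t$ fitted on an independent sample. We require $\eps\le\hat\ell\le1/\eps$, $0\le\hat q\le1$, and $\hat q_t=Y(\infty)$ when $R_t=0$. We also require $w\hat\ell$ to be an It\^o process whose absolute drift and squared volatility are at most a known constant $A>0$. For $h\in(0,1]$, let $G$ solve
\[
\dot G_t=\frac{4A}{h}\,\frac{x_t}{1-x_t^2},\qquad x_t=\frac{w(t)\hat\ell_t-G_t}{h},\qquad G_0=0.
\]
Let $\hat\beta$ be the sample mean of
\[
\psi(X)=\one\{T<\infty\}\Big\{G_TY-\frac{\dot G_T}{\hat\ell_T}(Y-\hat q_T)\Big\}-\int_0^{T\wedge\tau}\dot G_t\hat q_t\,\dd t .
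\]
Here we write $e=\|\hat\ell-\ell\|_\infty$ and $r^2=\E\int_0^\tau(\hat q_t-q_t)^2\dd t$, with the fits held fixed.

\begin{theorem}[Minimax rate for the slope]\label{th:minimax}
Fix $K\ge1$, a law of $H$ and a hazard satisfying Assumption~\ref{a:pos} and Condition~\ref{c:diff}. Let $\mathcal M_K$ contain the causal models with this law and hazard that satisfy Assumption~\ref{a:sw} with $\E N\le K$.
\begin{enumerate}[label=(\roman*)]
\item For a constant $C$ depending only on $(\eps,\tau,A,K)$,
\[
\{\E(\hat\beta-\beta_+)^2\}^{1/2}\le C\Big(h+e+\frac{er+n^{-1/2}}h\Big)\quad\text{throughout }\mathcal M_K.
\]
\item With the infimum taken over all estimators, $\inf_{\tilde\beta}\sup_{\mathcal M_K}\E|\tilde\beta-\beta_+|\asymp n^{-1/4}$.
\end{enumerate}
\end{theorem}

Knowing the hazard does not permit $\sqrt n$-consistent estimation uniformly over $\mathcal M_K$. Conversely, estimating the hazard does not slow the rate when $e=O(n^{-1/4})$ and $er=O(n^{-1/2})$, as the choice $h=n^{-1/4}$ shows.

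\section{Illustrative examples}

\subsection{A two-day study}

In this hypothetical study, $Y=1$ means alive and free of AKI. On day 1, a random 20\% of patients are intubated. Without intubation, 20\% of patients deteriorate by day 2. Among those not yet intubated, the probability of intubation on day 2 is $0.8$ after deterioration and $0.1$ otherwise. Let $q_1=0.7$. For those not intubated on day 1, let the probability of $Y=1$ be $0.3$ after deterioration and $0.8$ otherwise, whatever is done on day 2.

Every static, dynamic, stochastic or longitudinal modified treatment policy has mean outcome $0.7$. The density $f_2$ equals $0.64$ with probability $0.2$ and $0.08$ otherwise, and $\E\{f_2Y(2)\}=0.0896$. Corollary~\ref{cor:mean} gives $\E\{f_2Y(1)\}\in[0.056,0.168]$. The sharp interval for the effect of a one-day lead is therefore
\[
\E Y^{-1}-\E Y\in[-0.0336,\ 0.0784].
\]
A null result for every implementable policy does not imply that treating these patients earlier would have made no difference. At the upper endpoint, early intubation helps those who would deteriorate and harms an equal number of the others.

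\subsection{An acute crisis}

Now let time be continuous, with $w\equiv1$ and no events before $\tau$. Suppose that the only recorded covariate is the onset of a crisis, which arrives at constant rate $\gamma$ and raises the hazard of treatment from $\mu_0$ to $\mu_1$. Under the assumptions of Theorem~\ref{th:slope}, the identified interval for the lead slope has length
\[
(\mu_1-\mu_0)\,\frac{\gamma}{\gamma+\mu_0}\,\big\{1-e^{-(\gamma+\mu_0)\tau}\big\}.
\]
This is the jump in the hazard times the probability of a crisis while untreated. If the hazard instead rises a fixed time after the crisis, the jump is predictable and the lead slope is identified. That slope should then be used only for leads shorter than the reaction time.

\section{Discussion}

Advancing and delaying a treatment are different statistical problems. The mean effect of a delay is identified under sequential randomization. What can be learned about a lead depends on how well the treatment density can be forecast. For short leads, only unforeseeable jumps matter, and their contribution can be computed exactly. An effect per hour of delay can be reported as an effect per hour saved when the hazard is continuous and Assumption~\ref{a:sw} holds. In the presence of sudden crises or deaths, this reading needs a further assumption.

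The results have limits. Assumption~\ref{a:sr} conditions on all counterfactual outcomes, including those for starting times already passed. This is stronger than what LMTP effects require. It strengthens our non-identification results, but our bounds rely on it. For a fixed lead and a given bound on $\E N$, we have found the order of the length of the identified set under a diffusive hazard, but not its endpoints. We have not treated loss to follow-up, estimation of the endpoints in Theorem~\ref{th:slope}(iii), or shifts of several treatment decisions at once.

\appendix

\section{Auxiliary results}

Assumption~\ref{a:sr} gives, for bounded measurable $k$,
\begin{equation}\label{eq:basic}
\E\,k(T,U)=\int_\T\E\{f_tk(t,U)\}\,\nu(\dd t)+\E\{S_\infty k(\infty,U)\}.
\end{equation}

\begin{lemma}\label{l:comp}
Two causal models give the same law of $X$ if and only if they have the same law of $H$ and, for $\nu$-almost every $t$, the same $\lambda_t$ and $q_t$ almost surely.
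\end{lemma}

\begin{proof}
Sufficiency follows from~\eqref{eq:basic}. For necessity, the measure $\nu(\dd t)\P(T\ge t,H_t\in\dd h)$ is determined by the law of $X$, and $\lambda$ is the density of $\P(T\in\dd t,H_T\in\dd h)$ with respect to it. Since $S_t\ge\eps$, this measure is equivalent to $\nu(\dd t)\P(H_t\in\dd h)$ in either model. Both models can thus use the same functions $\lambda$ and $S$. The law of $H$ is $\P(T=\infty,H\in\dd h)/S_\infty(h)$. Finally, $q_t$ is the law of $Y$ given $(T=t,H_t)$ when $R_t=1$, and is a known point mass otherwise.
\end{proof}

In continuous time, we extend processes to $t\ge\tau$ by their left limit at $\tau$, and let $\F_t$ be the completion of $\sigma(H)$ for $t\ge\tau$. Let $\TV$ denote total variation on $(0,\tau)$. Let $\mathcal V$ be the set of bounded c\`adl\`ag processes $Z$ that are functions of $H$ and satisfy $\E\TV(Z)<\infty$. They need not be adapted. We use the following published facts.

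\begin{enumerate}[label=(F\arabic*)]
\item Let $\mu$ be a law on a compact subset of $\mathbb R^{\mathcal Y}$, and let $q$ be a law on $\mathcal Y$. The maximum of $\E\,\Gamma(Y)$ over couplings of $\Gamma\sim\mu$ and $Y\sim q$ equals $\Phi(\Gamma,q)$. An optimal coupling can be chosen measurably in $(\mu,q)$ (Villani, 2009, Theorem 5.10 and Corollary 5.22).
\item A bounded c\`adl\`ag process $Z$ has a c\`adl\`ag \emph{optional projection} ${}^oZ$, with ${}^oZ_\sigma=\E(Z_\sigma\mid\F_\sigma)$ at stopping times. At a predictable time $\rho>0$, passing to the limit along an announcing sequence gives $\E(Z_{\rho-}\mid\F_{\rho-})=({}^oZ)_{\rho-}$ (Dellacherie and Meyer, 1982, Chapter VI).
\item A c\`adl\`ag process $L$ of integrable variation with $L_0=0$, adapted or not, has a \emph{dual predictable projection} $L^p$. This is the predictable process of integrable variation, starting at zero, with $\E\int k\,\dd L=\E\int k\,\dd L^p$ for all bounded predictable $k$. At predictable times, $\Delta L^p_\rho=\E(\Delta L_\rho\mid\F_{\rho-})$, and $L^p$ is continuous if all these vanish. If $L$ is adapted, $L-L^p$ is a martingale (same reference).
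\item Essential variation is lower semicontinuous under $L_1(\dd t)$ convergence. For a c\`adl\`ag function $z$ with values in $[0,1]$, the essential variation of $\one\{z>u\}$ integrates over $u\in(0,1)$ to $\TV(z)$ (Ambrosio et al., 2000, Chapter 3).
\end{enumerate}

\begin{lemma}\label{l:real}
Under Assumption~\ref{a:sw}, $Z_t=\E\{Y(t)\mid H\}$ has a version in $\mathcal V$ with $\E\TV(Z)\le\E N$. Conversely, let $Z\in\mathcal V$ take values in $[0,1]$ and equal $Y(\infty)$ on $[D,\tau)$. Then $Z$ arises in this way from a causal model with the given law of $H$, the given hazard, and $\E N=\E\TV(Z)$.
\end{lemma}

\begin{proof}
For the first claim, integrate the paths against a regular conditional law of $U$ given $H$. For the second, take a uniform variable $V$ independent of $H$. By (F4), $t\mapsto\one\{Z_t>V\}$ almost surely agrees, off a Lebesgue-null set, with a right-continuous step function $Y(\cdot)$, and $\E N=\E\TV(Z)$. The equality $\E\{Y(t)\mid H\}=Z_t$ holds for almost every $t$, and so for every $t$ by right-continuity. Set $U=(H,V)$ and draw $T$ with hazard $\lambda$.
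\end{proof}

Write $Z^0$ for this process in the true model, so that $Q={}^oZ^0$. Call $Z\in\mathcal V$ \emph{admissible} if $0\le Z\le1$ and ${}^oZ=Q$ on $[0,\tau)$. On $[D,\tau)$ we have $Q=Y(\infty)\in\{0,1\}$, which forces $Z=Y(\infty)$ there. By Lemmas~\ref{l:comp} and~\ref{l:real}, the admissible processes are exactly those arising from compatible models that satisfy Assumption~\ref{a:sw}.

The next lemma restores the range of a process without changing its projection. Its backward rescaling is modelled on Meyer's multiplicative systems, which are used to build a random time with given conditional survival probabilities (see Li and Rutkowski, 2012).

\begin{lemma}\label{l:clip}
If $Z\in\mathcal V$ and $0\le{}^oZ\le1$ on $[0,\tau)$, there is $Z'\in\mathcal V$ with $0\le Z'\le1$ and ${}^oZ'={}^oZ$ on $[0,\tau)$.
\end{lemma}

\begin{proof}
Let $t_k=k\tau/m$ and $p_k={}^oZ_{t_k}$, and set $V_{m-1}=p_{m-1}$. For $k=m-2,\dots,0$, put $r_k=\E(V_{k+1}\mid\F_{t_k})$ and
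\[
V_k=\begin{cases}
V_{k+1}\,p_k/r_k&\text{if }p_k<r_k,\\
V_{k+1}&\text{if }p_k=r_k,\\
1-(1-V_{k+1})(1-p_k)/(1-r_k)&\text{if }p_k>r_k.
\end{cases}
\]
By induction, $0\le V_k\le1$ and $\E(V_k\mid\F_{t_k})=p_k$. Hence $r_k=\E(Z_{t_{k+1}}\mid\F_{t_k})$. The difference $V_k-V_{k+1}$ is zero or has the sign of $p_k-r_k$, so
\[
\E|V_k-V_{k+1}|=\E|p_k-r_k|\le\E|Z_{t_k}-Z_{t_{k+1}}|.
\]
Let $Z^m=V_{\min(k+1,m-1)}$ on $[t_k,t_{k+1})$. Then $\E\TV(Z^m)\le\E\TV(Z)$. For each $t<\tau$, right-continuity of $Z$ gives $\E(Z^m_t\mid\F_t)\to{}^oZ_t$ in $L_1$.

The sequence is bounded in $L_2(\P\times\dd t)$. By weak compactness and Mazur's lemma, a sequence of convex combinations of its tails converges almost everywhere to some $Z'$ with values in $[0,1]$. Then $\E(Z'_t\mid\F_t)={}^oZ_t$ for almost every $t$. By convexity of $\TV$, (F4) and Fatou's lemma, the essential variation of $Z'$ has finite mean. Replace $Z'_t$ by its c\`adl\`ag version $\lim_jj\int_t^{t+1/j}Z'_u\dd u$. The two projections are right-continuous and agree at almost every time, so they agree throughout $[0,\tau)$.
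\end{proof}

Under Condition~\ref{c:nd}, apply Lemma~\ref{l:clip} to $(Z^0-\eps)\one_{[0,D)}/(1-2\eps)$ and call the result $Z'$. Then
\begin{equation}\label{eq:slack}
Z^*=\{\eps+(1-2\eps)Z'\}\one_{[0,D)}+Y(\infty)\one_{[D,\tau)}
\end{equation}
is admissible and lies in $[\eps,1-\eps]$ on $[0,D)$.

\section{Sharp bounds (Theorem~\ref{th:bounds} and Corollary~\ref{cor:mean})}

\begin{proof}[Proof of Theorem~\ref{th:bounds}]
By~\eqref{eq:basic}, every compatible model satisfies
\[
\theta_c=\E[c(X,Y)\one\{d_{\pm\delta}(T)=T\}]+\int_{\T_\delta}\E\,\Gamma_s\{Y(s)\}\,\nu(\dd s).
\]
Given $H_s$, the pair $(\Gamma_s,Y(s))$ is a coupling of two identified laws. Thus (F1) gives $\theta_c\le\bar\theta_c$.

To attain the bound, fix jointly measurable versions of $\lambda$ and $q$. They determine the law of $\Gamma_s$ given $H_s=h$. Use (F1) to select an optimal coupling of this law with $q_s$, measurably in $(s,h)$. Disintegrate it into a jointly measurable kernel $\pi(y\mid s,h,\gamma)$. Let $j(s)$ be the number of integers $k\ge0$ with $s+k\delta\in\T$. Let $U=(H,V_1,V_2,\dots)$, where $H$ has its identified law and the $V_j$ are independent uniform variables, independent of $H$.

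We construct the outcomes backward in time. If $j(s)=1$, generate $Y(s)$ from $q_s$ by inversion using $V_1$. If $j(s)=j>1$, then $Y(s+\delta)$, and hence $\Gamma_s$, has already been defined as a function of $(H,V_1,\dots,V_{j-1})$. Generate $Y(s)$ from $\pi(\cdot\mid s,H_s,\Gamma_s)$ using $V_j$. The result is jointly measurable in $(s,U)$.

Suppose that $Y(s+\delta)$ has law $q_{s+\delta}$ given $H_{s+\delta}$. Then $\Gamma_s$ has the required law given $H_s$, so $(\Gamma_s,Y(s))$ has the selected coupling, and $Y(s)$ has law $q_s$ given $H_s$. By induction on $j(s)$, this holds for every $s$. When $R_s=0$, the law $q_s$ is a point mass, so we may take $Y(s)=Y(\infty)$. Finally, draw $T$ given $U$ with hazard $\lambda$. The model is compatible by Lemma~\ref{l:comp}, and it attains $\bar\theta_c$. Applying this to $-c$ gives the lower endpoint. Mixtures of the two models give all intermediate values.
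\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
The endpoints follow from~\eqref{eq:np}. For the length, condition on $H_s$ with $R_s=1$, since otherwise $f_{s+\delta}=0$. Let $V=f_{s+\delta}-\E f_{s+\delta}$. For $0\le\zeta\le1$ we have $|\E V\zeta|\le\E|V|/2$. The variables $\zeta=q_s\pm\eps[\one\{V>0\}-\P(V>0)]$ lie in $[0,1]$, have mean $q_s$, and give $\E V\zeta=\pm\eps\E|V|/2$. Integrate over $H_s$ and $s$.
\end{proof}

\section{Identification of the lead slope (Theorem~\ref{th:slope})}

\begin{proof}[Proof of (i)]
Write each difference of outcomes as a sum of switches. By~\eqref{eq:basic} and Fubini's theorem,
\begin{equation}\label{eq:fub}
\begin{split}
\theta(\delta)&=\E\sum_s\Delta Y(s)\int_{[s-\delta,s)\cap[0,\tau-\delta)}g_t\,\dd t,\\
\theta(-\delta)&=-\E\sum_s\Delta Y(s)\int_{[s,s+\delta)\cap[\delta,\tau)}g_t\,\dd t .
\end{split}
\end{equation}
After division by $\delta$, each sum is bounded by $N/\eps$. Dominated convergence and conditioning on $H$ give
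\begin{equation}\label{eq:slopes}
\beta_+=\E\int g_{s-}\,\dd Y(s)=\E\int g_{s-}\,\dd Z_s,\qquad
\beta_-=\E\int g_s\,\dd Y(s)=\E\int g_s\,\dd Z_s,
\end{equation}
where $Z$ is the admissible process of the model. This proves the formula.

For $E\in\F_s$ and $s<t<\tau$, we have $\E\{\one_E(Z_t-Z_s)\}=\E\{\one_E(Q_t-Q_s)\}$. By a monotone class argument, $\E\int k\,\dd Z$ is therefore the same for all admissible $Z$ whenever $k$ is bounded and predictable. The process $g_{s-}$ is predictable, so $\beta_+$ is identified.
\end{proof}

\begin{proof}[Proof of (ii)]
If $g$ is predictable, the last argument identifies $\beta_-$. For the converse we test $g$ against a martingale, as in Dol\'eans' characterization of predictable increasing processes (see Dellacherie and Meyer, 1982, Chapter VI).

If $g$ is not predictable, there is a time $\sigma$ of one of two kinds. Either $\sigma$ is some $\sigma_j$ with $\P(\sigma_j<\infty)>0$, or it is some $\rho_k$ for which $\Delta g_{\rho_k}$ is not $\F_{\rho_k-}$-measurable. Let $L=\Delta g_\sigma\one_{[\sigma,\infty)}$ and $M=L-L^p$. In the first case $L^p$ is continuous. In the second, $L^p=\E(\Delta g_\sigma\mid\F_{\sigma-})\one_{[\sigma,\infty)}$. Thus $M$ is a martingale of integrable variation whose only possible jump is at $\sigma$, and this jump is bounded. It is constant from $D$ on, because $L$ is. Moreover,
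\[
\E(\Delta g_\sigma\,\Delta M_\sigma)>0,
\]
since the left side equals $\E(\Delta g_\sigma)^2$ in the first case and $\E\operatorname{var}(\Delta g_\sigma\mid\F_{\sigma-})$ in the second. Stop $M$ when $|M|$ first exceeds a large constant. By dominated convergence this preserves the inequality, and it makes $M$ bounded.

Each path of $g$ has countably many jumps. By Fubini's theorem, we can therefore choose $h>0$ with $\P(h<\sigma<\infty,\ \Delta g_{\sigma-h}\ne0)=0$. Put
\[
B_t=M_{t+h}-M_t .
\]
Then $B\in\mathcal V$, ${}^oB=0$, and $B=0$ on $[D,\tau)$. Its only possible jumps are $\Delta M_\sigma$ at $\sigma-h$ and $-\Delta M_\sigma$ at $\sigma$. For small $\kappa>0$, both $Z^*$ from~\eqref{eq:slack} and $Z^*+\kappa B$ are admissible. They have the same delay slope. By~\eqref{eq:slopes}, their lead slopes differ by
\[
\kappa\,\E\sum_t\Delta g_t\,\Delta B_t=-\kappa\,\E(\Delta g_\sigma\,\Delta M_\sigma)\ne0 .
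\]
The statement for $w\equiv1$ follows because $S$ is continuous, adapted and positive.
\end{proof}

\begin{proof}[Proof of (iii)]
Applying (F2) at each $\sigma_j$ and $\rho_k$ gives $\E\sum_tZ_t\Delta g_t=\E\sum_tQ_t\Delta g_t$ for admissible $Z$. Hence
\[
\beta_-=\beta_0-\mathcal J(Z),\qquad \mathcal J(Z)=\E\sum_tZ_{t-}\,\Delta g_t .
\]
We have $0\le Z_{t-}\le1$ and, by (F2), $\E(Z_{\rho_k-}\mid\F_{\rho_k-})=Q_{\rho_k-}$. Thus~\eqref{eq:np} gives $\mathcal J(Z)\le\Lambda(g)$. It suffices to show that $\Lambda(g)$ is the supremum. The same argument then applies to $-g$, and the identified set is an interval because the admissible processes form a convex set.

\emph{Step 1: target values.} Fix $\kappa\in(0,1)$. Choose finitely many times $\varsigma_1,\dots,\varsigma_m$ among the $\sigma_j$ and $\rho_k$ so that the remaining ones contribute at most $\kappa$ to $\E\sum_t|\Delta g_t|$. If $\varsigma_i$ is one of the $\sigma_j$, put $\zeta_i=\one\{\Delta g_{\varsigma_i}>0\}$. Otherwise let $\zeta_i$ be an $\F_{\varsigma_i}$-measurable maximizer in~\eqref{eq:np} for $\Phi(\Delta g_{\varsigma_i},Q_{\varsigma_i-}\mid\F_{\varsigma_i-})$. Then
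\begin{equation}\label{eq:target}
\sum_i\E(\zeta_i\,\Delta g_{\varsigma_i})\ge\Lambda(g)-\kappa .
\end{equation}
Define the possibly non-adapted process
\[
L_t=\sum_i(\zeta_i-Z^0_{\varsigma_i-})\,\one\{\varsigma_i\le t\}.
\]
It is constant from $D$ on. Indeed, no $\sigma_j$ is finite and larger than $D$. At a predictable $\varsigma_i>D$, we have $Q_{\varsigma_i-}=Z^0_{\varsigma_i-}\in\{0,1\}$, which forces $\zeta_i$ to take the same value.

We claim that $L^p$ is continuous. Let $\rho$ be predictable and let $E\in\F_{\rho-}$. If $\varsigma_i$ is totally inaccessible, the event $E\cap\{\rho=\varsigma_i<\infty\}$ is null. If $\varsigma_i$ is predictable, this event lies in $\F_{\varsigma_i-}$, and $\E(\zeta_i-Z^0_{\varsigma_i-}\mid\F_{\varsigma_i-})=0$. Hence $\E(\one_E\Delta L_\rho)=0$, and (F3) proves the claim.

\emph{Step 2: reaching the targets with a small change in the projection.} For $h>0$, let $Z^h_t$ be $Z^0_t+L_{t+h}-L_t$ truncated to $[0,1]$. Then $Z^h\in\mathcal V$, and $Z^h=Z^0$ on $[D,\tau)$. Let $u_h\le m$ be the supremum over $t$ of the amount truncated.

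Once $h$ is smaller than the gaps between the finite $\varsigma_i$, the untruncated process equals $\zeta_i+Z^0_t-Z^0_{\varsigma_i-}$ on $[\varsigma_i-h,\varsigma_i)$ and equals $Z^0_t$ elsewhere. Thus, almost surely, $u_h\to0$, and for all small $h$ we have $Z^h_{\varsigma_i-}=\zeta_i$ at every finite $\varsigma_i$.

Let $u'_h=\sup_t|L^p_{t+h}-L^p_t|$. It tends to zero by continuity and is dominated by $\TV(L^p)$. By (F3), $\E(L_{t+h}-L_t\mid\F_t)=\E(L^p_{t+h}-L^p_t\mid\F_t)$. Therefore $Q^h={}^oZ^h$ satisfies
\[
|Q^h_t-Q_t|\le\E(u_h+u'_h\mid\F_t).
\]
By right-continuity this holds for all $t<\tau$ simultaneously. Doob's maximal inequality now gives $\sup_{t<\tau}|Q^h_t-Q_t|\to0$ in probability.

\emph{Step 3: restoring the projection exactly.} Define the stopping time
\[
\xi=D\wedge\inf\{t:|Q^h_t-Q_t|>\kappa\eps\}.
\]
The process $\kappa^{-1}\{Z^0-(1-\kappa)Z^h\}\one_{[0,\xi)}$ belongs to $\mathcal V$. Its optional projection is
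\[
\big\{Q+(1-\kappa)(Q-Q^h)/\kappa\big\}\one_{[0,\xi)},
\]
which lies in $[0,1]$ by Condition~\ref{c:nd}. Lemma~\ref{l:clip} gives a process $Z'\in\mathcal V$ with values in $[0,1]$ and this projection. Hence
\[
Z=\{(1-\kappa)Z^h+\kappa Z'\}\one_{[0,\xi)}+Z^0\one_{[\xi,\tau)}
\]
is admissible. With probability tending to one as $h\downarrow0$, we have $\xi=D$ and $Z^h_{\varsigma_i-}=\zeta_i$ at every finite $\varsigma_i$. On this event, $|Z-Z^h|\le\kappa$ everywhere. Together with~\eqref{eq:target}, this yields
\[
\liminf_{h\downarrow0}\mathcal J(Z)\ge\Lambda(g)-2\kappa-\kappa\,\E\sum_t|\Delta g_t| .
\]
Letting $\kappa\downarrow0$ completes the proof.
\end{proof}

\section{Diffusive hazards (Theorem~\ref{th:width})}\label{app:diff}

Under Condition~\ref{c:diff}, the process $\tilde g=wS\ell$ equals $g$ on $[0,D)$. It is an It\^o process with bounded drift and martingale part $M=\int u\,\dd W$, where $u=wSv$ is bounded. Since $S\ge\eps$, there is $c_0>0$ such that
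\[
\Omega_0=\{D>\max J,\ u_t^2\ge c_0\text{ for all }t\in J\}
\]
has probability $\alpha>0$. Write $J_k=[kh,(k+1)h)$. In Theorem~\ref{th:width} we have $D=\tau$, so $g=\tilde g$.

\begin{proof}[Proof of (i)]
The proof of Corollary~\ref{cor:mean} applies with $g$ in place of $f$. The length is therefore within constant factors of
\[
\int_0^{\tau-\delta}\E|g_{s+\delta}-\E(g_{s+\delta}\mid\F_s)|\,\dd s=\int_0^{\tau-\delta}\E|V_s|\,\dd s+O(\delta),\qquad V_s=M_{s+\delta}-M_s .
\]
We have $\E V_s^4\le C\delta^2$, which gives the upper bound. If $[s,s+\delta]\subset J$, then $\E V_s^2\ge\alpha c_0\delta$. H\"older's inequality $\E V_s^2\le(\E|V_s|)^{2/3}(\E V_s^4)^{1/3}$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of (ii), upper bound]
Extend $g$ by zero outside $[0,\tau)$, and let $o_\delta=\sup_{|s-t|\le\delta}|g_s-g_t|$. Since $w$ vanishes near both endpoints, the restrictions to $[0,\tau-\delta)$ and $[\delta,\tau)$ in~\eqref{eq:fub} can be dropped for small $\delta$. The two sums in~\eqref{eq:fub} then differ by at most $N\delta o_\delta$. Each is also at most $\int g_t\,\dd t\le1$ in absolute value. For every $x>0$, it follows that
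\[
|\theta(\delta)+\theta(-\delta)|\le K\delta x+2\P(o_\delta>x).
\]
Apply the exponential martingale inequality on intervals of length $\delta$ and take a union bound. For $x\ge C\delta$, this gives $\P(o_\delta>x)\le C\delta^{-1}\exp\{-x^2/(C\delta)\}$. Take $x$ to be a large multiple of $\sqrt{\delta\log(1/\delta)}$. This proves the last statement of the theorem. It also bounds the length, because $\theta(\delta)$ is identified.
\end{proof}

\begin{proof}[Proof of (ii), lower bound]
Mix $Z^0$ with a small proportion of $Z^*$. This gives an admissible $Z$, bounded away from $0$ and $1$, with $\E\TV(Z)<K$. We perturb it just before rare large increases in $g$.

Let $h=\delta/2$. Fix $c_1$ with $\exp(-c_1|J|/2)\le\alpha/2$. Choose $x$ so that a standard Brownian motion reaches $x$ by time $c_0h$ with probability $c_1h$. By the reflection principle, $x\asymp\sqrt{h\log(1/h)}$. For each $J_k\subset J$, let $\chi_k$ indicate that, at some $t\in[kh,(k+1)h]$,
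\[
M_t-M_{kh}=x\quad\text{and}\quad\langle M\rangle_t-\langle M\rangle_{kh}\le c_0h .
\]
The Dambis--Dubins--Schwarz theorem gives $p_k:=\E(\chi_k\mid\F_{kh})\le c_1h$.

Define $\chi'_k$ in the same way after replacing $u_t$ by $\sqrt{c_0}$ whenever $u_t^2<c_0$. The modified martingale accumulates quadratic variation of at least $c_0h$ on each block. Thus $\E(\chi'_k\mid\F_{kh})=c_1h$, and the $\chi'_k$ are independent. For small $h$ there are at least $|J|/(2h)$ blocks, so all $\chi'_k$ vanish with probability at most $\alpha/2$. On $\Omega_0$ we have $\chi_k=\chi'_k$ almost surely. Hence $\sum_k\E\chi_k\ge\alpha/2$.

Set $B=\chi_k-p_k$ on $J_{k-1}$ for each such $k$, and $B=0$ elsewhere. Then $|B|\le1$, ${}^oB=0$ and $\E\TV(B)\le4c_1\tau$. For a small $\kappa>0$ that does not depend on $\delta$, the process $Z+\kappa B$ is admissible and has expected variation at most $K$. For $t\in J_{k-1}$ we have $t+\delta\in J_{k+1}$. Optional stopping at the hitting time gives
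\[
\E(g_{t+\delta}B_t)=\E\{(\chi_k-p_k)(g_{t+\delta}-g_{kh})\}=\{x+O(h)\}\,\E\chi_k .
\]
The models that Lemma~\ref{l:real} associates with $Z+\kappa B$ and $Z$ therefore have values of $\theta(-\delta)$ that differ by
\[
\kappa\,\E\int_0^{\tau-\delta}g_{t+\delta}B_t\,\dd t\ \ge\ \kappa\alpha hx/4
\]
for small $\delta$. This is of order $\delta^{3/2}\sqrt{\log(1/\delta)}$.
\end{proof}

\section{Von Mises expansion and efficient influence function (Theorem~\ref{th:eff})}

\begin{proof}
For functions $b$ of $H_s$ and $I$ of $H_{s+\delta}$ with values in $[0,1]$, put
\[
\mathcal L_s(b,I)=\E\{f_{s+\delta}I+b(q_s-I)\},\qquad
\mathcal L^*_s(b)=\max_I\mathcal L_s(b,I)=\E\{bq_s+(f_{s+\delta}-b)_+\}.
\]
With $\theta_0=\E[Y\one\{d_{-\delta}(T)=T\}]$, equation~\eqref{eq:np} gives $\bar\theta=\theta_0+\sum_s\mathcal L_s^*(b_s)$.

Hold the fits fixed. By~\eqref{eq:basic} and the identity $\hat I_s-\hat q_s=\sum_k(\hat m_{s,k+1}-\hat m_{s,k})$,
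\[
\E\varphi(X;\hat\eta)-\bar\theta=B_1-B_2+B_3,
\]
where
\begin{align*}
B_1&=\sum_s\{\mathcal L^*_s(\hat b_s)-\mathcal L^*_s(b_s)\},\\
B_2&=\sum_s\{\mathcal L^*_s(\hat b_s)-\mathcal L_s(\hat b_s,\hat I_s)\}
=\sum_s\E\big[|f_{s+\delta}-\hat b_s|;\ \hat I_s\ne\one\{f_{s+\delta}>\hat b_s\}\big],\\
B_3&=\sum_s\E\,\hat b_s\Big[\Big(\frac{f_s}{\hat f_s}-1\Big)(q_s-\hat q_s)
-\sum_{k=s}^{s+\delta-1}\Big(\frac{S_{k+1}}{\hat S_{k+1}}-1\Big)\{\E(\hat m_{s,k+1}\mid H_k)-\hat m_{s,k}\}\Big].
\end{align*}
We have $B_1\ge0$. The uniform errors of $\hat f$ and $\hat S$ are at most $\tau e$, so $|B_3|\le Cer$ by positivity. On the event in $B_2$, we have $R_s=1$ and $|f_{s+\delta}-\hat b_s|\le\tau e$. Hence $B_2\le Ce$. Since $r\le1$ and $\varphi(\cdot;\hat\eta)$ is uniformly bounded, Chebyshev's inequality within each fold proves (i).

Now assume Condition~\ref{c:margin}. When $R_s=1$, the convex function $b\mapsto bq_s+\E\{(f_{s+\delta}-b)_+\mid H_s\}$ has a global minimum at $b_s$, because $0\le f_{s+\delta}\le1$. It is differentiable there, so $\E(I_s\mid H_s)=q_s$. Its one-sided derivatives at $b$ are bounded in absolute value by $C|b-b_s|$. Thus $B_1\le Cr^2$. The event in $B_2$ implies $|f_{s+\delta}-b_s|\le\tau e+|\hat b_s-b_s|$, which has probability at most $C(e+r)$ jointly with $R_s=1$. Thus $B_2\le Ce(e+r)$, and the total bias is $o_\P(n^{-1/2})$.

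The same bound shows that $\P(\hat I_s\ne I_s)\le C(e+r)$. Backward induction on $k$ then gives $R_s(\hat m_{s,k}-m_{s,k})\to0$ in $L_2$, in probability. Hence $\varphi(\cdot;\hat\eta)\to\varphi(\cdot;\eta)$ in the same sense. Chebyshev's inequality within each fold yields the expansion in (ii).

It remains to prove efficiency. Let $\dd\P_u=(1+uk)\,\dd\P$ for a bounded function $k(X)$ with mean zero, and mark quantities computed under $\P_u$ by $u$. The hazards and outcome regressions change by $O(u)$ uniformly, and the law of $H$ acquires a density $1+O(u)$. Put
\[
\vartheta(u)=\theta_0^u+\sum_s\mathcal L_s^u(b_s,I_s).
\]
The calculation of $B_3$, with $\eta$ as the fit and $\P_u$ as the truth, gives $\vartheta(u)=\E_u\varphi(X;\eta)+O(u^2)$. The calculation of $B_2$ gives
\[
\bar\theta^u\le\theta_0^u+\sum_s\mathcal L_s^{*u}(b_s)=\vartheta(u)+O(u^2).
\]
In the other direction,
\[
\bar\theta^u\ge\theta_0^u+\sum_s\mathcal L_s^u(b_s^u,I_s)
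=\vartheta(u)+\sum_s\E_u\big[(b_s^u-b_s)\{q_s^u-\E_u(I_s\mid H_s)\}\big].
\]
When $R_s=1$, the expression in braces is $O(u)$ uniformly, and $b_s^u\to b_s$ by uniqueness of the minimizer. When $R_s=0$, both $b_s^u$ and $b_s$ vanish. The last sum is therefore $o(u)$. Thus $\bar\theta^u-\bar\theta=u\,\E\{\varphi(X;\eta)k(X)\}+o(u)$. Bounded scores are dense in the non-parametric tangent space, which proves the claim.
\end{proof}

\section{Minimax rate (Theorem~\ref{th:minimax})}

\begin{proof}[Proof of (i)]
We first control the tracking process. Let $V(x)=-\log(1-x^2)$, so that $\dot G_t=2AV'(x_t)/h$. Direct calculation gives $V''\le2+\tfrac32V'^2$, and $|V'|\le1+\tfrac14V'^2$. By It\^o's formula, while $|x_t|<1$ the drift of $V(x_t)$ is at most
\[
h^{-2}\big(A|V'|-2AV'^2+\tfrac12AV''\big)\le Ah^{-2}(2-V'^2).
\]
We have $x_0=0$. Let $\xi_j$ be the first time that $|x_t|=1-1/j$, capped at $\tau$. Then
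\[
\E V(x_{\xi_j})+Ah^{-2}\,\E\int_0^{\xi_j}V'(x_t)^2\dd t\le2A\tau h^{-2}.
\]
Letting $j\to\infty$ shows that, almost surely, $G$ exists on $[0,\tau]$, and that
\begin{equation}\label{eq:track}
|G_t-w(t)\hat\ell_t|<h,\qquad \E\int_0^\tau\dot G_t^2\,\dd t\le8A^2\tau/h^2 .
\end{equation}

All switches occur by time $D$, so~\eqref{eq:slopes} gives $\beta_+=\E\int w\ell S\,\dd Y$. Replacing $w\ell$ by $G$ changes this by at most $K(h+e)$. Integrate by parts, using $\dot S=-f$, $G_0=0$ and $|G_\tau|\le h$. This gives
\[
|\beta_+-\beta_G|\le K(h+e)+h,\qquad \beta_G=\E\int_0^\tau(G_tf_t-\dot G_tS_t)\,q_t\,\dd t .
\]
By~\eqref{eq:basic}, and because $\hat q_t=q_t$ when $R_t=0$,
\[
\E\psi(X)-\beta_G=\E\int_0^\tau\dot G_tS_tR_t\Big(1-\frac{\ell_t}{\hat\ell_t}\Big)(q_t-\hat q_t)\,\dd t .
\]
By~\eqref{eq:track} and the Cauchy--Schwarz inequality, this is at most $Cer/h$ in absolute value. Since $f$ is bounded, \eqref{eq:track} also gives $\E\psi(X)^2\le C/h^2$. Combining the bias and variance bounds proves (i).
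\end{proof}

\begin{proof}[Proof of (ii)]
For the upper bound, apply (i) with $\hat\ell=\ell$, with $\hat q_t=1/2$ when $R_t=1$, and with $h=n^{-1/4}$.

For the lower bound, use the notation of Appendix~\ref{app:diff}, with $h=n^{-1/2}$ and $\kappa=h/(4\tau)$. For $J_k\subset J$, let $V_k=\tilde g_{(k+1)h}-\tilde g_{kh}$, and set $B=\one_{\Omega_0}\operatorname{sign}(V_k)$ on $J_k$. Set $B=0$ elsewhere. Consider
\[
Z^{(0)}=\tfrac12\one_{[0,D)}+Y(\infty)\one_{[D,\tau)},\qquad Z^{(1)}=Z^{(0)}+\kappa B .
\]
For large $n$, both take values in $[0,1]$ and have total variation at most $\tfrac12+2\kappa\tau/h=1$. By Lemma~\ref{l:real}, they define models in $\mathcal M_K$.

The two laws of $X$ differ only in the outcome regression when $R_t=1$. It equals $1/2$ in one model and is within $\kappa$ of $1/2$ in the other. The $\chi^2$ divergence is therefore at most $4\kappa^2=1/(4\tau^2n)$, and the divergence between the laws of the samples stays bounded.

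By~\eqref{eq:slopes}, the two slopes differ in absolute value by $\kappa\,\E(\one_{\Omega_0}\sum_k|V_k|)$. Now $\sum_kV_k^2\to\int_Ju_t^2\,\dd t$ in probability, so Fatou's lemma gives $\liminf\E(\one_{\Omega_0}\sum_kV_k^2)\ge\alpha c_0|J|$. Also $\E\sum_kV_k^4\le Ch$. By H\"older's inequality,
\[
\E\Big(\one_{\Omega_0}\sum_k|V_k|\Big)\ge\frac{\{\E(\one_{\Omega_0}\sum_kV_k^2)\}^{3/2}}{(\E\sum_kV_k^4)^{1/2}}\ge C^{-1}h^{-1/2}
\]
for large $n$. The slopes are thus separated by a constant multiple of $h^{1/2}=n^{-1/4}$. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) states that, when the $\chi^2$ divergence between two sample laws is bounded, every test between them has maximal error probability bounded away from zero. This gives the lower bound.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ambrosio, L., Fusco, N. and Pallara, D. (2000). \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press.

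Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.

Dellacherie, C. and Meyer, P.-A. (1982). \emph{Probabilities and Potential B}. North-Holland.

D\'iaz, I., Hoffman, K. L. and Hejazi, N. S. (2024). Causal survival analysis under competing risks using longitudinal modified treatment policies. \emph{Lifetime Data Analysis} 30, 213--236. arXiv:2202.03513.

D\'iaz, I. and van der Laan, M. J. (2012). Population intervention causal effects based on stochastic interventions. \emph{Biometrics} 68, 541--549.

D\'iaz, I., Williams, N., Hoffman, K. L. and Schenck, E. J. (2023). Nonparametric causal effects based on longitudinal modified treatment policies. \emph{Journal of the American Statistical Association} 118, 846--857.

D\'iaz, I., Williams, N. T., Morzywo{\l}ek, P. and Rudolph, K. E. (2026). Modified treatment policies that depend on the sequence of natural treatment values. arXiv:2605.24167.

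Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{Journal of the American Statistical Association} 120.

Haneuse, S. and Rotnitzky, A. (2013). Estimation of the effect of interventions that modify the received treatment. \emph{Statistics in Medicine} 32, 5260--5277.

Heckman, J. J., Smith, J. and Clements, N. (1997). Making the most out of programme evaluations and social experiments. \emph{Review of Economic Studies} 64, 487--535.

Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd edition. Springer.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Li, L. and Rutkowski, M. (2012). Random times and multiplicative systems. \emph{Stochastic Processes and their Applications} 122, 2053--2077.

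Martinussen, T., Knudsen, M. B. and Rytgaard, H. (2026). Debiased inference for stochastic treatment interventions with survival outcomes. arXiv:2605.31130.

Miles, C., Kanki, P., Meloni, S. and Tchetgen Tchetgen, E. (2017). On partial identification of the natural indirect effect. \emph{Journal of Causal Inference} 5.

Richardson, T. S. and Robins, J. M. (2013). Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington.

Robins, J. M., Hern\'an, M. A. and Siebert, U. (2004). Effects of multiple interventions. In \emph{Comparative Quantification of Health Risks}. World Health Organization.

Sani, N., Lee, J. and Shpitser, I. (2020). Identification and estimation of causal effects defined by shift interventions. \emph{Uncertainty in Artificial Intelligence}.

Shahn, Z. (2026). As good as it gets: bounds for oracle time-varying treatment strategies. arXiv:2608.03133.

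Shpitser, I. and Pearl, J. (2009). Effects of treatment on the treated: identification and generalization. \emph{Uncertainty in Artificial Intelligence}.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

Ying, A., Zhao, Z. and Xu, R. (2025). Incremental causal effect for time to treatment initialization. \emph{International Conference on Learning Representations}. arXiv:2409.13097.

Young, J. G., Hern\'an, M. A. and Robins, J. M. (2014). Identification, estimation and approximation of risk under interventions that depend on the natural value of treatment using observational data. \emph{Epidemiologic Methods} 3, 1--19.

Zhao, Z., Ying, A. and Xu, R. (2026). Efficient inference for incremental causal effects of time to treatment. arXiv:2605.29348.

Zheng, W. and van der Laan, M. J. (2011). Cross-validated targeted minimum-loss-based estimation. In \emph{Targeted Learning}, 459--474. Springer.
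\par\endgroup

\end{document}
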